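# Adaptive Transformers Need $n^{k/2}$ Tokens to Match $k$-WL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers reach the expressive power of the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) when given one token for each of the $n^k$ node tuples. Much work tries to avoid this cost by choosing tokens more cleverly. We determine how much any such choice can save. We consider equivariant models that repeatedly create, merge and drop tokens by learned rules, store features on pairs of tokens, and recompute spectral positional encodings. Depth, width and precision are unrestricted. For every $k\ge4$, such a model needs $\Omega(n^{k/2})$ tokens to be as expressive as the $k$-WL, even on graphs of bounded degree. Its attention matrix therefore has $\Omega(n^k)$ entries. The bound is unconditional and, for even $k$, tight up to a constant factor. Consequently, for every integer $s\ge2$, the highest level attainable with $O(n^s)$ tokens is exactly the $2s$-WL. The same bounds hold for Deep Weisfeiler Leman algorithms.

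## 1 Introduction

The $k$-WL hierarchy is the usual measure of expressivity in graph learning. Kim et al. (2022) and Müller & Morris (2024) showed that a standard transformer reaches its $k$-th level when the tokens are the $k$-tuples of nodes. Since $n^k$ tokens are rarely affordable, Müller and Morris asked for a hierarchy of increasingly expressive transformers that remain feasible. Their $(k,s)$-GT follows Morris et al. (2022) in keeping only tuples that induce at most $s$ connected components. Other architectures use cycles (Bodnar et al., 2021), sampled subgraphs (Qian et al., 2022), or spectral positional encodings (PEs) (Huang et al., 2024).

These designs raise the hope that a good enough tokenization, perhaps learned and revised in every layer, could deliver $k$-WL expressivity cheaply. There is real evidence for this. Polynomially many adaptively chosen tuples and clusters separate the graphs of Cai et al. (1992), which no fixed level of the hierarchy does (Dawar et al., 2008; Grohe et al., 2021). For the same reason, one cannot bound such models by simulating them with a fixed level of the hierarchy.

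**Present work.** We answer the following question.

> *How many tokens does an equivariant transformer need to match the $k$-WL, if it is free to choose them?*

Section 3 defines *adaptive transformers* and shows that they need $\Omega(n^{k/2})$ tokens for every $k\ge4$, while $O(n^{\lceil k/2\rceil})$ tokens suffice. The lower bound holds even if the model is designed for the two graphs it has to separate. It also tolerates a limited amount of random symmetry breaking. Section 4 applies it to existing architectures. Table 1 summarizes the outcome.

| Token budget | Highest level that can be matched |
|---|---|
| $O(n)$, or $O(n+\lvert E(G)\rvert)$ | $3$-WL |
| $O(n^2)$ | $4$-WL |
| $O(n^s)$, integer $s\ge2$ | $2s$-WL |

*Table 1: The expressivity available to adaptive transformers. Every entry is exact.*

**Related work.** Zhou et al. (2024) study dense and sparse transformers on tuples. PPGN (Maron et al., 2019) and the Edge Transformer (Müller et al., 2024) attain the $3$-WL with features on node pairs. Zhang et al. (2024) bound spectral invariant networks by the $3$-WL. These results concern prescribed token sets.

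Our model extends Deep Weisfeiler Leman (DeepWL), whose polynomial-time version equals choiceless polynomial time with counting (CPT) (Blass et al., 1999; Grohe et al., 2021). The closest work is the recent proof that CPT does not capture polynomial time (OpenAI, 2026a), since extended to stronger logics (arXiv:2612.21673). We take a key idea from that proof: make the Cai–Fürer–Immerman flow group central in a Heisenberg-type group, and use commutators to constrain objects with small orbits. That work separates polynomial from superpolynomial cost and does not determine the exponent for a fixed $k$. To get the exact exponent, we use a different group, whose subgroups are governed by a perfect matching condition. We also replace the support method of Blass et al. and Dawar et al. by a twisting argument that loses nothing in the exponent.

Deciding $k$-WL equivalence takes time $n^{\Omega(k)}$ (OpenAI, 2026b), and the iteration number of the algorithm is now known (arXiv:2612.37711). These results concern the $k$-WL itself. They do not constrain a model that separates *more* graphs than the $k$-WL, as ours may.

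## 2 Background

Graphs are finite, simple and node-labeled. We write $[r]=\{1,\dots,r\}$. Constants in asymptotic notation may depend on $k$, except in the degree bound $O(k^2)$.

We index the hierarchy as Müller & Morris (2024) do. For $k\ge 2$, the $k$-WL first colors each $k$-tuple by its atomic type, which records labels, equalities and adjacencies. Each round appends, for every $j\in[k]$, the multiset of colors of the tuples obtained by replacing the $j$-th entry. Two graphs are *distinguished* if their color histograms differ in some round. We use one external result.

**Fact** (Dvořák, 2010; Dell et al., 2018). *If a labeled graph of treewidth at most $k-1$ has different numbers of label-preserving homomorphisms to $G$ and to $H$, then the $k$-WL distinguishes $G$ and $H$.*

A *token structure* $X=(V,c)$ is a finite set $V$ of tokens with a feature $c(x,y)$ for each ordered pair. Features are arbitrary objects. One should read $c(x,x)$ as a token embedding and $c(x,y)$ as a relative encoding. A graph is the token structure whose tokens are its nodes and whose features record labels and adjacency.

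The *type* $\mathrm{tp}(x,y)$ is the sequence $(\mathrm{tp}_t(x,y))_{t\ge0}$. Here $\mathrm{tp}_0(x,y)$ records whether $x=y$, together with $c(x,x)$, $c(x,y)$, $c(y,x)$ and $c(y,y)$, and

$$
\mathrm{tp}_{t+1}(x,y)=\Big(\mathrm{tp}_t(x,y),\ \{\!\!\{(\mathrm{tp}_t(x,w),\mathrm{tp}_t(w,y))\mid w\in V\}\!\!\}\Big).\tag{1}
$$

This is the folklore $2$-WL, which has the power of the $3$-WL. The *profile* of $X$ is the multiset of the types of all pairs. The type of $(x,y)$ determines the types of $(y,x)$, $(x,x)$ and $(y,y)$, as well as the profile.

## 3 Expressive power of adaptive transformers

### 3.1 Adaptive transformers

Since our aim is a lower bound, we make the model generous.

**Definition 1** (Adaptive transformer). An *adaptive transformer* starts with the input graph as its token structure and applies layers of five kinds.

1. **Update.** Replace every $c(x,y)$ by $f(\mathrm{tp}(x,y))$, for an arbitrary function $f$.
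2. **Lift.** Given $h\ge1$ and a set $\Theta$ of $h\times h$ matrices of types, add a token for each tuple $\mathbf x\in V^h$ with $(\mathrm{tp}(x_i,x_j))_{i,j}\in\Theta$. Its feature with an old token $y$ is $\{i\mid x_i=y\}$.
3. **Pool.** Given a set $\Theta$ of types, write $x\approx y$ if $\mathrm{tp}(x,y)\in\Theta$. If $\approx$ is symmetric and transitive, add a token for each of its classes $C$. Its feature with an old token $y$ records whether $y\in C$.
4. **Drop.** Given a set $\Theta$ of types, remove all tokens $x$ with $\mathrm{tp}(x,x)\in\Theta$.
5. **Sample.** Give each token $x$ a nonnegative weight depending on $\mathrm{tp}(x,x)$. The tokens of positive weight are the *candidates*. If there are any, draw one with probability proportional to its weight and mark it.

In lift and pool layers, new tokens are flagged as new, old pairs keep their features, and all remaining features are blank. The next layer, or the decision to stop with a certain output, is an arbitrary function of the profiles seen so far. Every run is finite.

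The *cost* of a run is $N\cdot B$. Here $N$ is the largest number of tokens present at any one time, and $B$ is the product of the numbers of candidates over all draws. The cost on a graph is the supremum over all runs. Without sampling, the cost is just the number of tokens. The model *distinguishes* two graphs if its output distributions on them differ.

There is no charge for depth, width or precision. Searching for the tuples in a lift layer is also free.

### 3.2 The lower bound

Our main result is the following. Appendices A–C contain the proof.

**Theorem 2.** *For every $k\ge4$ there is $c_k>0$ such that, for all sufficiently large $n$, there are $n$-node graphs $G$ and $H$ of maximum degree $O(k^2)$ with the following properties.*

1. *The $k$-WL distinguishes $G$ and $H$.*
2. *Every adaptive transformer whose cost on both graphs is less than $c_kn^{k/2}$ has the same output distribution on $G$ and $H$.*

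Let us see where the exponent comes from. The two graphs encode a solvable and an unsolvable flow problem on a base graph with $3k$ *points*. Each point carries a register with about $n^{1/3}$ values. One node can describe three points, so a $k$-tuple of nodes describes all of them. This is why the $k$-WL succeeds.

The automorphisms of $G$ shift the registers, and the commutator of shifts at two points changes the flow between these points. Call two points *entangled* by a token if such a change can move the token. Suppose some permutation maps every point to one entangled with it. Then the stabilizer of the token is isotropic for a nondegenerate form on all $3k$ registers. Its orbit has at least the square root of the number of register values, which is about $n^{k/2}$. An equivariant model that creates this token must create its whole orbit.

For every other token, Hall's theorem gives a large unentangled region in which the defect of the flow problem can be hidden. Different tokens hide it in different places, and three tokens together may already touch every point. We show that the hiding places are nevertheless consistent on pairs of tokens, and that every layer preserves this consistency.

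### 3.3 A matching upper bound

A pair of $s$-tuples is a $2s$-tuple. This familiar observation (cf. Evdokimov et al., 1999) shows that Theorem 2 is tight for even $k$. See Appendix D for the proof.

**Theorem 3.** *For every $s\ge1$, lifting all $s$-tuples and returning the profile distinguishes all token structures that the $2s$-WL distinguishes. On $n$-node graphs, this uses $n^s+n$ tokens.*

Let $T_k(n)$ be the least cost with which every pair of $n$-node graphs distinguished by the $k$-WL can be distinguished by some adaptive transformer.

**Corollary 4.** *For $k\le3$ we have $T_k(n)=n$. For $k\ge4$ and large $n$,*

$$c_kn^{k/2}\le T_k(n)\le n^{\lceil k/2\rceil}+n .$$

*Hence $T_k(n)=\Theta(n^{k/2})$ for even $k$. For every integer $s\ge1$, we have $T_k(n)=O(n^s)$ if and only if $k\le\max\{2s,3\}$.*

*Proof.* The input has $n$ tokens, and its profile already has the power of the $3$-WL. The displayed bounds follow from Theorems 2 and 3 and the monotonicity of the hierarchy. If $k>\max\{2s,3\}$, then $k\ge4$ and $k/2>s$. ∎

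## 4 Consequences for existing architectures

### 4.1 Attention and positional encodings

**Proposition 5.** *An update layer can compute each of the following.*

1. *An attention or message-passing layer whose scores and values depend on $c(x,x)$, $c(x,y)$ and $c(y,y)$, or a layer of triangular attention.*
2. *Sums and products of matrices whose $(x,y)$ entries are functions of $\mathrm{tp}(x,y)$.*
3. *The eigenvalues and spectral projectors of any such real symmetric matrix.*

*Proof.* The operations in the first two items only aggregate over one further token $w$, so their results are functions of the multiset in (1). The profile therefore determines the traces of all powers of the matrix, and hence its spectrum. Each spectral projector is a polynomial in the matrix whose coefficients depend only on the spectrum. ∎

This covers shortest-path and random-walk encodings. It also covers SPE (Huang et al., 2024), computed from whole eigenspaces and followed by message passing. All of these may be recomputed on the current tokens after every layer.

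The expressivity proofs of Müller & Morris (2024) use node-identifying PEs to recover equality and adjacency inside the attention scores. The equivariant layers that they simulate in this way are updates too.

### 4.2 Tokenizations

Edges, cliques, cycles of a given length and $(k,s)$-tuples are each produced by one lift layer. A pool layer then turns tuples into sets if desired. Marking a random node multiplies the cost by at most $n$.

For fixed $\ell$, a graph of bounded degree has only $O(n^s)$ tuples of length $\ell$ that induce at most $s$ components. Theorem 2 thus gives the following.

**Corollary 6.** *However large $\ell$ is, an $(\ell,s)$-GT with the PEs of Proposition 5 fails to distinguish some pair of graphs that the $\max\{2s+1,4\}$-WL distinguishes. In particular, no such $(\ell,1)$-GT matches the $4$-WL.*

Higher-order layers do not avoid the cost. Suppose that one builds a token structure deterministically with at most $N$ tokens and then runs the $\ell$-WL on it, for an even $\ell$. By Theorem 3, this can be simulated with cost $O(N^{\ell/2})$. Matching the $k$-WL therefore requires $N^\ell=\Omega(n^k)$.

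### 4.3 Deep Weisfeiler Leman

A DeepWL algorithm (Grohe et al., 2021) sees its current structure only through the algebraic sketch, which the profile determines. Its operations `create` and `forget` are updates. The operation `addPair` is a lift followed by an update. The operation `contract` pools strongly connected components, updates and drops, which at most doubles the number of tokens in between. Conversely, $s$-tuples can be built as nested pairs. This proves the following.

**Corollary 7.** *Let $k\ge4$. A DeepWL algorithm that distinguishes all graphs distinguished by the $k$-WL must build structures with $\Omega(n^{k/2})$ vertices. Structures with $O(n^{\lceil k/2\rceil})$ vertices suffice.*

### 4.4 Scope

Some restriction on symmetry breaking is necessary. With random identifiers on all nodes and unrestricted feed-forward networks, $n$ tokens are already universal (Abboud et al., 2021). Accordingly, Theorem 2 does not cover unrestricted use of identifiers or of arbitrary eigenbases. Nor does it cover PEs supplied by an external algorithm such as canonical labeling.

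The upper bound uses features on pairs of tokens, as PPGN and the Edge Transformer do. For models that store only token embeddings, our lower bound applies, but we do not claim that it is attained.

## 5 Conclusion

No equivariant tokenization of the kind studied here makes the whole Weisfeiler–Leman hierarchy feasible. Matching the $k$-WL requires $\Omega(n^k)$ pairs of tokens, even on graphs of bounded degree. For even $k$, the plain tokenization by all $k/2$-tuples is optimal in the worst case. Adaptive tokenizations can still help on particular graph classes, and guarantees for them must exploit such classes. Two questions remain: the factor $\sqrt n$ between our bounds for odd $k$, and the exact exponent for models without pair features.

## A Twisting token structures

We first give a general method for producing two token structures that no cheap adaptive transformer distinguishes. It is a local version of the classical operation of twisting by a torsor.

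### A.1 Twists

**Definition 8** (Twist). Let $\Gamma$ be a finite group and $K$ a central subgroup, written additively. A *twist* $\tau$ with *threshold* $M$ consists of the following.

1. A family of subgroups of $K$, called *light*. It is closed under passing to larger subgroups of $K$, and it contains $\Lambda\cap K$ for every $\Lambda\le\Gamma$ of index less than $M$.
2. For each light $L$, a nonempty set $\tau(L)$ with a transitive action $a\mapsto a+z$ of $K$, in which every stabilizer is $L$.
3. For light $L\le L'$, a $K$-equivariant *restriction* map $\tau(L)\to\tau(L')$, written $a\mapsto a|_{L'}$. These satisfy $a|_L=a$ and $(a|_{L'})|_{L''}=a|_{L''}$.

Restrictions are surjective, by transitivity. We write $a|$ when the target is clear.

Call a token structure $X=(V,c)$ *small* if $|V|<M$ and $\Gamma$ acts on $V$ preserving $c$. The stabilizer $K_x$ in $K$ of each token is then light. The tokens of the *twisted structure* $\tau X$ are the classes $[x,a]$ of pairs with $x\in V$ and $a\in\tau(K_x)$, where we identify

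$$(x,a)\quad\text{with}\quad(zx,a+z)\qquad\text{for all }z\in K .$$

Two pairs $(x,a)$ and $(y,b)$ are *aligned* if $a$ and $b$ have the same restriction to $K_x+K_y$.

**Lemma 9.** *Let $X$ be small.*

(a) *For any choice of one $d_L\in\tau(L)$ for each light $L$, the map $x\mapsto[x,d_{K_x}]$ is a bijection onto the tokens of $\tau X$.*

(b) *Any two tokens of $\tau X$ have aligned representatives $(x,a)$ and $(y,b)$. The pair $(x,y)$ is unique up to simultaneous translation by $K$. In particular, the two tokens are equal if and only if $x=y$.*

(c) *If $(x,a)$ and $(y,b)$ are aligned and $L$ is light, then some $d\in\tau(L)$ has the same restriction as $a$ to $L+K_x$ and the same restriction as $b$ to $L+K_y$.*

*Proof.* (a) The group $K_x$ is constant on each $K$-orbit. By transitivity, each class has a representative with the prescribed second entry. It is unique because the stabilizer of that entry also fixes $x$.

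(b) Existence follows by translating one representative. If $(zx,a+z)$ and $(z'y,b+z')$ are also aligned, then $z-z'=u-u'$ with $u\in K_x$ and $u'\in K_y$. The element $z-u=z'-u'$ maps $(x,y)$ to $(zx,z'y)$. The last claim follows because $(x,a)$ is aligned with $(x,b)$ exactly when $a=b$.

(c) Take any $d_0\in\tau(L)$. Choose $z,z'\in K$ such that $d_0+z$ agrees with $a$ on $L+K_x$, and $d_0+z'$ agrees with $b$ on $L+K_y$. Restricting to $L+K_x+K_y$ and using alignment, we get $z-z'=u-u'$ with $u\in L+K_x$ and $u'\in L+K_y$. Put $d=d_0+z-u=d_0+z'-u'$. ∎

We give the pair $([x,a],[y,b])$ the feature $c(x,y)$, computed from aligned representatives. This is well defined by (b).

Since $K$ is central, $K_{\gamma x}=K_x$ for all $\gamma\in\Gamma$. The rule $\gamma[x,a]=[\gamma x,a]$ therefore defines an action of $\Gamma$ on $\tau X$ that preserves features. The stabilizer of $[x,a]$ in $K$ is $K_x$.

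**Lemma 10.** *If $(x,a)$ and $(y,b)$ are aligned, then $([x,a],[y,b])$ has the same type in $\tau X$ as $(x,y)$ has in $X$. Moreover, $X$ and $\tau X$ have the same profile.*

*Proof.* We show equality of $\mathrm{tp}_t$ for all aligned pairs by induction on $t$. The case $t=0$ follows from the definition and Lemma 9(b).

For the step, choose each $d_L$ by Lemma 9(c). Then $w\mapsto[w,d_{K_w}]$ is a bijection, and $(w,d_{K_w})$ is aligned with both $(x,a)$ and $(y,b)$. By induction, the two multisets in (1) are equal.

Taking $(y,b)=(x,a)$, the same bijection shows that the pairs starting at $x$ and the pairs starting at $[x,a]$ have the same multiset of types. Summing over $x$ with Lemma 9(a) gives equality of the profiles. ∎

### A.2 Layers commute with twisting

**Lemma 11.** *Let $X$ be small. Suppose that an update, lift, pool or drop layer turns $X$ into $X'$ and $\tau X$ into $Y'$, and that both results have fewer than $M$ tokens. Then $X'$ is small and $Y'\cong\tau X'$.*

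*Proof.* The group $\Gamma$ preserves types, so it acts on the selected tuples, classes or remaining tokens. Thus $X'$ is small. For update and drop layers, the claim follows from Lemma 10. In the other two cases, the old tokens of both $Y'$ and $\tau X'$ form a copy of $\tau X$, and we only have to match the new ones.

*Lift.* A selected tuple $\mathbf x$ has stabilizer $K_{\mathbf x}=\bigcap_iK_{x_i}$. Define

$$\iota[\mathbf x,a]=\big([x_1,a|],\dots,[x_h,a|]\big).$$

This is well defined because restrictions are equivariant. The pairs $(x_i,a|)$ are pairwise aligned, so by Lemma 10 the image is a selected tuple of $\tau X$.

If $(\mathbf x,a)$ and $(\mathbf y,b)$ are aligned, then so are $(x_i,a|)$ and $(y_i,b|)$ for each $i$. By Lemma 9(b), the images are equal only if $\mathbf x=\mathbf y$. Hence $\iota$ is injective. Similarly, if $(\mathbf x,a)$ is aligned with $(y,b)$ for an old token $y$, then $[x_i,a|]=[y,b]$ exactly when $x_i=y$. Hence $\iota$ preserves features.

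For surjectivity, take a selected tuple of $\tau X$. Its $\Gamma$-orbit consists of selected tuples, so it has fewer than $M$ elements. Its stabilizer $L$ in $K$ is therefore light. Choose $a\in\tau(L)$. By Lemma 9(a), we can write the entries of the tuple as $[x_i,a|]$. These representatives are pairwise aligned, so $\mathbf x$ is selected in $X$. Since $K_{\mathbf x}=L$, the given tuple is $\iota[\mathbf x,a]$.

*Pool.* By Lemma 9, any three tokens of $X$ can be given pairwise aligned second entries, and any three tokens of $\tau X$ have pairwise aligned representatives. So $\approx$ is symmetric and transitive in $X$ if and only if it is in $\tau X$. Assume that it is, since otherwise nothing is added.

For $x$ in the domain of $\approx$, let $C_x$ be its class. Then $K_x\le K_{C_x}$. The map $q[x,a]=[C_x,a|]$ is well defined and sends the domain of $\approx$ in $\tau X$ onto the new tokens of $\tau X'$. If $(x,a)$ and $(y,b)$ are aligned, then so are $(C_x,a|)$ and $(C_y,b|)$. Hence

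$$q[x,a]=q[y,b]\iff C_x=C_y\iff x\approx y\iff[x,a]\approx[y,b].$$

So $q$ induces a bijection from the classes in $\tau X$ to the new tokens of $\tau X'$.

Finally, let $(C,a)$ be aligned with $(y,b)$, where $y$ lies in the domain of $\approx$. Then $(C,a)$ is aligned with $(C_y,b|)$, so $q[y,b]=[C,a]$ exactly when $y\in C$. Tokens outside the domain belong to no class on either side. Thus the bijection preserves features. ∎

Marking a token reduces the symmetry, so it requires a new twist.

**Lemma 12.** *Let $X$ be small, let $x_0$ have at most $\nu$ tokens in its $\Gamma$-orbit, and suppose that $|V|<M/\nu$. Let $X'$ be $X$ with $x_0$ marked, and let $Y'$ be $\tau X$ with $[x_0,a_0]$ marked. Then there is a twist $\tau'$ with threshold $M/\nu$ for which $X'$ is small and $Y'\cong\tau'X'$.*

*Proof.* Let $\Gamma'$ be the stabilizer of $x_0$ in $\Gamma$, and let $K'=K_{x_0}$. Keep the light subgroups $L\le K'$, and put

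$$\tau'(L)=\{a\in\tau(L)\mid a|_{K'}=a_0\}.$$

The group $K'$ acts transitively on this nonempty set with stabilizer $L$. A subgroup of index less than $M/\nu$ in $\Gamma'$ has index less than $M$ in $\Gamma$. So $\tau'$ is a twist for $(\Gamma',K')$ with the stated threshold, and $X'$ is small.

Send the token $[x,a]$ of $\tau'X'$ to $[x,a|_{K_x}]$. This map is well defined and takes aligned pairs to aligned pairs. It therefore preserves the features inherited from $X$, and it is injective by Lemma 9(b). Both structures have $|V|$ tokens, so it is bijective. It sends the marked token to the marked token because $\tau'(K')=\{a_0\}$. ∎

**Proposition 13.** *Let $X$ be small for a twist with threshold $M$. An adaptive transformer whose cost on both $X$ and $\tau X$ is less than $M$ has the same output distribution on both.*

*Proof.* We couple the two runs and maintain the following invariant. The runs have seen the same profiles and have the same product $B$ of candidate numbers. Their current structures are, up to isomorphism, a small structure and its twisted structure, for a twist with threshold $M/B$.

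Under the invariant, both runs choose the same next layer or the same output. After a deterministic layer, both structures have fewer than $M/B$ tokens by the cost bound, and Lemma 11 applies.

In a sample layer, the bijection of Lemma 9(a) preserves the weights by Lemma 10. We use it to couple the draws. If there are $\nu\ge1$ candidates, then the orbit of the drawn token has size at most $\nu$, and the cost bound gives $|V|<M/(B\nu)$. So Lemma 12 applies.

In both cases the new profiles agree by Lemma 10. ∎

## B A twist with a large threshold

Fix $k\ge4$, put $r=3k$, and choose a prime $p$ with $r<p<2r$.

The *base graph* $\Delta$ is bipartite. Its vertices are the *points* $i\in[r]$ and the *triples* $\alpha\in\binom{[r]}3$, with an edge $i\alpha$ whenever $i\in\alpha$. It is connected. We identify vertices and edges with unit vectors, and define the linear map

$$\partial\colon\mathbb F_p^{E(\Delta)}\to\mathbb F_p^{V(\Delta)},\qquad\partial(i\alpha)=\alpha-i .$$

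The coordinates of every $\partial f$ sum to zero. Put $K=\ker\partial$. Its subgroups are its subspaces.

For distinct $i,j\in\alpha$, let $\pi_\alpha(i,j)=i\alpha-j\alpha$. This is the path from $i$ through $\alpha$ to $j$, and $\partial\pi_\alpha(i,j)=j-i$. For $i<j$, a *square on $\{i,j\}$* is a vector $\pi_\alpha(i,j)-\pi_{\alpha'}(i,j)\in K$, where $\alpha\ne\alpha'$ both contain $i$ and $j$.

### B.1 Light subgroups

For $L\le K$, write $i\sim j$ if $i=j$ or $L$ contains every square on $\{i,j\}$. This relation is symmetric, but it need not be transitive.

A *rectangle* is a pair $(I,J)$ of sets of points with $i\sim j$ for all $i\in I$ and $j\in J$. Its *size* is $|I|+|J|$. A *witness* is a rectangle $(T,D)$ of size greater than $r$ with $T\subseteq D$. In a witness, $T$ is nonempty.

We call $L$ *light* if it has a witness. A witness for $L$ is also one for every larger subgroup. By symmetry of $\sim$,

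$$(I,J)\text{ is a rectangle}\ \Longrightarrow\ (I\cap J,\ I\cup J)\text{ is a rectangle of the same size.}\tag{2}$$

For light $L$, let $D_L$ be the union of the sets $D$ over all witnesses $(T,D)$. Let $W_L$ be spanned by $L$ and all paths $\pi_\alpha(i,j)$ with $i\in T$ and $j\in D\setminus\{i\}$ for some witness $(T,D)$. Both $D_L$ and $W_L$ grow with $L$.

**Lemma 14.** *Let $L$ be light. Then $W_L\cap K=L$, and $\partial W_L$ consists of all vectors supported on $D_L$ whose coordinates sum to zero.*

*Proof.* Let $(T^*,D^*)$ be a witness of maximum size. By (2), no rectangle is larger. Every witness $(T,D)$ satisfies $T\cap T^*\ne\emptyset$. Otherwise, the rectangle $(T\cup T^*,D\cap D^*)$ would have size at least

$$|T|+|T^*|+|D|+|D^*|-r>|T^*|+|D^*|.$$

We now work modulo $L$. For distinct $i\sim j$, the class $\pi(i,j)$ of $\pi_\alpha(i,j)$ does not depend on $\alpha$. Put $\pi(i,i)=0$. Whenever $i,j,l$ are pairwise related,

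$$\pi(i,j)+\pi(j,l)=\pi(i,l).\tag{3}$$

For distinct points, this is seen by taking $\alpha=\{i,j,l\}$. The other cases are immediate.

Fix $o\in T^*$. Each $j\in D_L$ lies in $D$ for some witness $(T,D)$, and is therefore related to some $s\in T\cap T^*$. Define

$$\varphi(j)=\pi(o,s)+\pi(s,j)\in W_L/L .$$

The points of $T^*$ are pairwise related. So if $s'\in T^*$ is also related to $j$, then (3) gives

$$\pi(o,s')+\pi(s',j)=\pi(o,s)+\pi(s,s')+\pi(s',j)=\pi(o,s)+\pi(s,j).$$

Thus $\varphi(j)$ is independent of the choices. The vectors $\partial\varphi(j)=j-o$ span all vectors on $D_L$ with sum zero, and every generator of $W_L$ is mapped to such a vector. This proves the claim about $\partial W_L$.

Let $(T,D)$ be a witness, with $i\in T$, $j\in D$ and $s\in T\cap T^*$. The points $s,i,j$ are pairwise related, so

$$\varphi(j)-\varphi(i)=\pi(s,j)-\pi(s,i)=\pi(i,j).$$

Extend $\varphi$ linearly to $\mathbb F_p^{D_L}$. We have shown that $\varphi(\partial g)=g+L$ for all generators $g$ of $W_L$, and hence for all $g\in W_L$. If $\partial g=0$, then $g\in L$. ∎

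Fix a vertex $v_0$ of $\Delta$. For light $L$, define

$$\tau(L)=\big\{f\in\mathbb F_p^{E(\Delta)}\ \big|\ \partial f+v_0\text{ is supported on }D_L\big\}\big/W_L .\tag{4}$$

This set is nonempty, since $f$ can be a path from $v_0$ to $D_L$. By Lemma 14, any two vectors satisfying the condition differ by an element of $W_L+K$. So $K$ acts transitively by addition, with stabilizer $W_L\cap K=L$. For $L\le L'$, restriction sends $f+W_L$ to $f+W_{L'}$. This gives items 2 and 3 of Definition 8.

### B.2 The global obstruction

For an edge $e$ of $\Delta$, let $K_e=\{z\in K\mid z_e=0\}$. For a vertex $v$, let $K_v$ be the intersection of the $K_e$ over the edges at $v$.

These subgroups are light. For a point $v$, take $T=D=[r]\setminus\{v\}$. For a triple $v$, take $T=D=[r]\setminus v$. In both cases the size is at least $2(r-3)>r$.

**Lemma 15.** *There is no family $a_v\in\tau(K_v)$, indexed by $V(\Delta)$, such that $a_u|_{K_e}=a_v|_{K_e}$ for every edge $e=uv$.*

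*Proof.* Let $e=i\alpha$. For each $j\in\alpha\setminus\{i\}$, some square on $\{i,j\}$ uses $e$. So $i\not\sim j$ with respect to $K_e$. It follows that no generator of $W_{K_e}$ uses $e$. Each element of $\tau(K_e)$ therefore has a well-defined value at $e$.

Suppose that the family exists. For $e=uv$, let $f_e$ be the value at $e$ of $a_u|_{K_e}=a_v|_{K_e}$. This defines a vector $f$ that agrees, on all edges at $v$, with every representative of $a_v$.

We claim that $v\notin D_{K_v}$. This is clear if $v$ is a triple. If $v$ is a point, it is related to no other point with respect to $K_v$. A witness with $v\in D$ would then have $T=D=\{v\}$, which is too small.

By (4), the vector $\partial f+v_0$ thus vanishes at every $v$. This is impossible, because its coordinates sum to $1$. ∎

### B.3 The group

Let $Q$ be a power of $p$ with $Q>2r|K|$. Note that $K$ does not depend on $Q$. Let $\mathrm{Tr}\colon\mathbb F_Q\to\mathbb F_p$ be the trace. Put $R=(\mathbb F_Q^2)^r$, so that $\xi\in R$ has one register $\xi_i\in\mathbb F_Q^2$ for each point.

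We will choose a matrix $A_\sigma\in\mathbb F_Q^{2\times2}$ for each square $\sigma$. Given these, define the $\mathbb F_p$-bilinear map $\beta\colon R\times R\to K$ by

$$\beta(\xi,\xi')=\sum_{i<j}\ \sum_{\sigma\text{ on }\{i,j\}}\mathrm{Tr}\big(\xi_i^{\mathsf T}A_\sigma\xi'_j\big)\,\sigma .$$

By bilinearity, $\Gamma=R\times K$ is a $p$-group under the product

$$(\xi,z)(\xi',z')=\big(\xi+\xi',\ z+z'+\beta(\xi,\xi')\big).$$

The subgroup $\{0\}\times K$, which we identify with $K$, is central. The commutator of $(\xi,z)$ and $(\xi',z')$ is $\beta(\xi,\xi')-\beta(\xi',\xi)$. For a linear functional $\chi\colon K\to\mathbb F_p$, we have

$$\chi\big(\beta(\xi,\xi')-\beta(\xi',\xi)\big)=\mathrm{Tr}\big(\xi^{\mathsf T}\Omega_\chi\xi'\big).\tag{5}$$

Here $\Omega_\chi$ is a $2r\times2r$ matrix made of $2\times2$ blocks. For $i<j$, block $(i,j)$ is $\sum_{\sigma\text{ on }\{i,j\}}\chi(\sigma)A_\sigma$, and block $(j,i)$ is its negative transpose. The diagonal blocks are zero.

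Call $\chi$ *full* if there is a permutation $\rho$ of $[r]$ without fixed points such that, for every $i$, $\chi$ is nonzero on some square on $\{i,\rho(i)\}$. The next lemma uses the generic skew-symmetric matrix of Tutte (1947).

**Lemma 16.** *The matrices $A_\sigma$ can be chosen so that $\Omega_\chi$ is invertible for every full $\chi$.*

*Proof.* Treat the entries of the $A_\sigma$ as variables, and let $\chi$ be full with permutation $\rho$. Different unordered pairs of points use different variables. We can therefore give the blocks of the pairs $\{i,\rho(i)\}$ arbitrary values, subject to skew-symmetry, and make all other blocks zero.

For each $i$, put $1$ in row $(i,1)$ and column $(\rho(i),2)$, and put $-1$ in the transposed position. Put $0$ elsewhere. The result is a signed permutation matrix. So $\det\Omega_\chi$ is a nonzero polynomial of degree $2r$.

The product of these polynomials over all full $\chi$ is nonzero and has degree at most $2r|K|<Q$. It therefore takes a nonzero value over $\mathbb F_Q$. ∎

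Fix such matrices.

**Lemma 17.** *If $\Lambda\le\Gamma$ and $L=\Lambda\cap K$ is not light, then $[\Gamma:\Lambda]\ge Q^r$. Hence (4) defines a twist with threshold $Q^r$.*

*Proof.* Consider the bipartite graph on two copies of $[r]$ that joins $i$ to $j$ when $i\not\sim j$. Suppose that a set $I$ has fewer than $|I|$ neighbors, and let $J$ be the set of its non-neighbors. Then $(I,J)$ is a rectangle of size greater than $r$, and $L$ is light by (2). This is excluded. By Hall's theorem, there is a permutation $\rho$ with $i\not\sim\rho(i)$ for all $i$. It has no fixed points.

For each $i$, choose a square $\sigma_i\notin L$ on $\{i,\rho(i)\}$. A uniformly random functional on $K/L$ vanishes on $\sigma_i$ with probability $1/p$. Since $r<p$, some functional $\chi$ vanishes on $L$ and on none of the $\sigma_i$. This $\chi$ is full.

By Lemma 16 and the nondegeneracy of the trace form, (5) is a nondegenerate $\mathbb F_p$-bilinear form on $R$. All commutators of elements of $\Lambda$ lie in $L$. So the form vanishes identically on the image $\bar\Lambda$ of $\Lambda$ in $R$. This gives $|\bar\Lambda|\le|R|^{1/2}=Q^r$, and hence $[\Gamma:\Lambda]\ge|R|/|\bar\Lambda|\ge Q^r$. ∎

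## C Proof of Theorem 2

We realize the twist on a graph with $O(Q^6)$ nodes. Since $r=3k$, its threshold is $Q^r=(Q^6)^{k/2}$.

### C.1 The graphs

Partition the points into sets $S_1,\dots,S_k$ of size three. A *cell* is one of these sets, or a singleton $\{\alpha\}$ consisting of a triple vertex. The cells partition $V(\Delta)$. Each cell is incident with at most $\delta=3\binom{r-1}2$ edges.

For an edge $e=i\alpha$, put

$$R_e=\{\xi\in R\mid\xi_i=0\},\qquad\Gamma_e=R_e\times K_e .$$

Every square using $e$ lies on a pair containing $i$. Hence $\beta(R_e,R_e)\subseteq K_e$, and $\Gamma_e$ is a subgroup.

For a cell $S$, let $\Gamma_S=R_S\times K_S$ be the intersection of the $\Gamma_e$ over the edges incident with $S$. These edges involve exactly three points. Thus $[\Gamma:\Gamma_S]\le p^\delta Q^6$, and $\Gamma_S$ is a proper subgroup of each such $\Gamma_e$. Since $\Gamma$ is a $p$-group, we can fix for each incident pair $(S,e)$ a chain

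$$\Gamma_S=\Lambda_0<\Lambda_1<\dots<\Lambda_t=\Gamma_e$$

in which every step has index $p$.

The *pattern* $F$ has one vertex for each cell and one for each edge of $\Delta$. For each incident pair $(S,e)$, we join $S$ to $e$ by a new path whose vertices correspond to the terms of the chain. Every vertex $u$ of $F$ thus carries a subgroup $\Lambda_u$. We give $u$ the label $u$.

The graph $G$ has a node with label $u$ for each vertex $u$ of $F$ and each left coset $\gamma\Lambda_u$. For each edge $uu'$ of $F$ with $\Lambda_u<\Lambda_{u'}$, we join $\gamma\Lambda_u$ to $\gamma\Lambda_{u'}$. The group $\Gamma$ acts on $G$ by left multiplication. Because $K$ is central, the stabilizer of $\gamma\Lambda_u$ in $K$ is $K\cap\Lambda_u$.

The maximum degree of $G$ is at most $\max\{\delta,2p\}=O(k^2)$. There are $6\binom r3\le r^3$ chains, and each contributes at most $2p^\delta Q^6$ nodes by a geometric sum.

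Given a large $n$, choose the largest power $Q$ of $p$ with $2r^3p^\delta Q^6\le n-2$. Pad $G$ to $n$ nodes with a separate path that has a fresh label and is fixed pointwise by $\Gamma$. By maximality, $Q^6\ge n/(4r^3p^{\delta+6})$. Therefore

$$Q^r\ge c_kn^{k/2},\qquad\text{where }c_k=\big(4r^3p^{\delta+6}\big)^{-k/2}.$$

For large $n$, we have $Q>2r|K|$ and $n<Q^r$. So $G$ is small, and we define

$$H=\tau G .$$

By Lemma 10, $H$ is a simple labeled graph with $n$ nodes and the same maximum degree as $G$. Proposition 13 and Lemma 17 give item 2 of Theorem 2.

### C.2 The $k$-WL distinguishes them

The pattern $F$ is a subdivision of the multigraph obtained from $\Delta$ by merging each $S_j$ into one vertex. This multigraph has a tree decomposition with central bag $\{S_1,\dots,S_k\}$. Each triple $\alpha$ gets a leaf bag containing $\alpha$ and its at most three neighbors. Subdividing edges only requires further bags of size three. Since $k\ge4$, the treewidth of $F$ is at most $k-1$.

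The map $u\mapsto\Lambda_u$ is a homomorphism from $F$ to $G$. By the Fact in Section 2, item 1 of Theorem 2 follows from the next lemma.

**Lemma 18.** *There is no label-preserving homomorphism from $F$ to $H$.*

*Proof.* Let $uu'$ be an edge of $F$ with $\Lambda_u<\Lambda_{u'}$, and consider a node $[\gamma\Lambda_u,a]$ of $H$. Every node with label $u'$ has a representative of the form $(y,a|)$, and this representative is aligned with $(\gamma\Lambda_u,a)$. So the only neighbor of $[\gamma\Lambda_u,a]$ with label $u'$ is $[\gamma\Lambda_{u'},a|]$.

Suppose that $\eta$ is a homomorphism, and write $\eta(S)=[\gamma_S\Gamma_S,a_S]$ for each cell $S$. Following the chains gives

$$\eta(e)=[\gamma_S\Gamma_e,\ a_S|_{K_e}]\qquad\text{for every edge $e$ incident with $S$.}\tag{6}$$

Let $\xi^S$ be the $R$-component of $\gamma_S$. For $e=i\alpha$, the $i$-th register is constant on each coset of $\Gamma_e$ and is unchanged by translation by $K$. Hence (6) implies $\xi^{\{\alpha\}}_i=\xi^{S_j}_i$ whenever $i\in\alpha\cap S_j$.

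Define $\xi\in R$ by $\xi_i=\xi_i^{S_j}$ for $i\in S_j$, and put $\gamma=(\xi,0)$. For every cell $S$, we then have $\xi-\xi^S\in R_S$. So $\gamma_S\Gamma_S$ contains an element with $R$-component $\xi$, and it is a $K$-translate of $\gamma\Gamma_S$. After changing the representative of each $\eta(S)$, we may assume that $\gamma_S=\gamma$ for all $S$.

Now let the edge $e$ join the cells $S$ and $S'$. Equation (6) gives

$$[\gamma\Gamma_e,\ a_S|_{K_e}]=[\gamma\Gamma_e,\ a_{S'}|_{K_e}].$$

The stabilizer of $\gamma\Gamma_e$ in $K$ is $K_e$, which acts trivially on $\tau(K_e)$. Hence $a_S|_{K_e}=a_{S'}|_{K_e}$. The family $a_v=a_S|_{K_v}$, for $v\in S$, contradicts Lemma 15. ∎

This completes the proof of Theorem 2.

## D Proof of Theorem 3

Let $X'$ arise from $X$ by lifting all $s$-tuples. We show by induction on $t$ that the type of a pair $(\mathbf u,\mathbf v)$ of new tokens determines the color of the concatenation $\mathbf u\mathbf v$ after $t$ rounds of the $2s$-WL on $X$. The rule by which it does so will not depend on $X$.

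The entry $u_i$ is the unique old token $w$ with $i\in c(\mathbf u,w)$. So by (1), $\mathrm{tp}(\mathbf u,\mathbf v)$ determines $\mathrm{tp}(u_i,\mathbf v)$, and then $\mathrm{tp}(u_i,v_j)$. The same holds for the pairs $(\mathbf u,\mathbf u)$ and $(\mathbf v,\mathbf v)$. This determines the atomic type of $\mathbf u\mathbf v$ and settles the case $t=0$. In particular, $\mathrm{tp}(\mathbf u,\mathbf w)$ determines whether $\mathbf u$ and $\mathbf w$ agree outside a given position.

For the step, let $j\le s$. The tuples obtained from $\mathbf u\mathbf v$ by replacing the $j$-th entry are the tuples $\mathbf w\mathbf v$ in which $\mathbf w$ agrees with $\mathbf u$ outside position $j$. By induction, the multiset of their colors is a function of

$$\{\!\!\{(\mathrm{tp}(\mathbf u,\mathbf w),\mathrm{tp}(\mathbf w,\mathbf v))\mid\mathbf w\in V^s\}\!\!\},$$

which $\mathrm{tp}(\mathbf u,\mathbf v)$ determines by (1). The case $j>s$ is symmetric. Hence the profile of $X'$ determines every color histogram of the $2s$-WL on $X$. ∎
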